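\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\VMT}{\mathrm{VMT}}
\newcommand{\Pm}{P^{\mathrm{mon}}}
\newcommand{\Pp}{P^{\mathrm{pair}}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\fout}{f_{\mathrm{out}}}

\title{Approximate Dimension Reduction in Martingale Optimal Transport:\\ Spread Options on Many Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
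Hiew, Lim, Pass and Souza showed that vectorial martingale optimal transport with two assets and a supermodular payoff has an optimizer whose first-period law is monotone, and that this fails for three assets. We ask how much of the price bound is lost if the monotone law is imposed anyway. For two periods and any portfolio of spread straddles, we prove that the loss is at most a factor $17$, whatever the marginals and the number of assets. The constant cannot be lowered below $3/2$, and no constant works for out-of-the-money spread calls. Pricing each pair of assets separately, the other natural reduction, behaves differently: on an $n$-point grid its worst-case loss is of exact order $\log n$. Along the way we bound the two-asset spread price, for any number of periods and with optimal constants, by the Wasserstein distances between the marginals. This extends an inequality of Jourdain and Margheriti.
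\end{abstract}

\section{Introduction}

Throughout, $[n]=\{1,\dots,n\}$, all probability measures have a finite first moment, and $\|\cdot\|$ is an $L^1$ norm. A law $\mu$ on $\R$ has distribution function $F_\mu$ and quantile function $F_\mu^{-1}$, defined on $I=(0,1)$. The Wasserstein distance is $W_1(\mu,\nu)=\|F_\mu-F_\nu\|=\|F_\mu^{-1}-F_\nu^{-1}\|$.

Consider $d$ assets, $N$ periods, and laws $\vec\mu=(\mu_{t,i})_{t\in[N],i\in[d]}$ on $\R$ that increase with $t$ in the convex order $\preceq_c$. The \emph{vectorial martingale transports}, or \emph{models}, are the elements of
\[
\VMT(\vec\mu)=\big\{\mathrm{Law}(X_1,\dots,X_N)\ \big|\ (X_t)_t\text{ is an $\R^d$-valued martingale},\ \mathrm{Law}(X_{t,i})=\mu_{t,i}\big\}.
\]
When $N=2$ we write $(X,Y)$ for the martingale and $\mu_i,\nu_i$ for the laws of $X_i,Y_i$. For a Lipschitz payoff $c$, the vectorial martingale optimal transport (VMOT) problem \cite{EGLO,Lim} is
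\begin{equation}\label{vmot}
P(c)=\min_{\pi\in\VMT(\vec\mu)}\E_\pi[c].
\end{equation}
In financial terms, $P(c)$ is the lowest price of $c$ consistent with the vanilla options on the individual assets. Its duality theory is developed in \cite{Lim,CLS}.

Let $\chi$ be the monotone coupling of the first-period marginals, that is, the law of $(F^{-1}_{\mu_{1,i}}(U))_{i\in[d]}$ with $U$ uniform on $I$. We call a model \emph{single-factor} if its first-period law is $\chi$, and we write $\Pm(c)$ for the minimum in \eqref{vmot} over single-factor models. The restriction is attractive in computations: for marginals with $n$ atoms it leaves at most $dn$ first-period states out of $n^d$.

Eckstein, Guo, Lim and Ob\l\'oj \cite{EGLO} showed that this restriction loses nothing in the maximization of covariances, under a special condition on the marginals. Hiew, Lim, Pass and Souza \cite[Theorem 2.3]{HLPS} proved that $\Pm(c)=P(c)$ for $d=2$ and $c=\sum_tc_t(x_t)$ with submodular $c_t$, under irreducibility and moment assumptions. (They maximize $-c$.) They also disproved the corresponding conjecture for $d\ge3$ \cite[Example 4.2]{HLPS}. Their counterexample does not indicate the size of the error, and we know of no estimate for it. Our question is therefore the following.

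\begin{quote}
\emph{If one uses single-factor models for many assets anyway, how wrong can the price bound be? Does the error grow with the number of assets?}
\end{quote}

We answer it for spread options and two periods, the setting of the counterexample. The ratio $\Pm/P$ is bounded by a universal constant for straddles and for calls that are not out of the money. It is unbounded for out-of-the-money calls.

Our single-factor models are assembled from the one-dimensional martingale couplings of Jourdain and Margheriti \cite{JM}, who used them to show that any $\mu\preceq_c\nu$ have a martingale coupling with $\E|Y-X|\le2W_1(\mu,\nu)$. Related constructions, and continuity of one such coupling in the marginals, appear in \cite{Wiesel,JM2}. The new step here is to extract one of these couplings for every asset from a given joint model, in a way that is Lipschitz across assets.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} contains the construction and the proof of the main theorem. Section~\ref{sec:dual} treats several periods by duality, and Section~\ref{sec:ex} gives the examples behind the lower bounds. A proposition on network flows is proved in the Appendix.

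\section{Main Theorem and Related Results}\label{sec:main}

\begin{definition}
A \emph{spread} is a function $s=\alpha x_{t,i}-\alpha'x_{t,j}-K$ with $i\neq j$, $\alpha,\alpha'>0$ and $K\in\R$. Its \emph{straddle} is $|s|$ and its \emph{call} is $s^+$. The call is \emph{out of the money} if $\E[s]<0$, a condition that depends only on the marginals.
\end{definition}

These payoffs are submodular. In particular, $\chi$ minimizes the price of every first-period straddle.

\subsection{Main Theorem}

No irreducibility or higher moment assumption is made in what follows.

\begin{theorem}\label{main}
Let $N=2$ and let $d$ be arbitrary. For every $\pi\in\VMT(\vec\mu)$ there is a single-factor model $\tilde\pi\in\VMT(\vec\mu)$ such that
\[
\E_{\tilde\pi}|\alpha Y_i-\alpha'Y_j-K|\le17\,\E_\pi|\alpha Y_i-\alpha'Y_j-K|
\]
simultaneously for all $i,j\in[d]$, all $\alpha,\alpha'>0$ and all $K\in\R$.
\end{theorem}

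Since $2s^+=|s|+s$, the inequality passes from $|s|$ to $s^+$ when $\E[s]\ge0$. Taking for $\pi$ an optimizer gives the price bound.

\begin{corollary}\label{cor}
Let $N=2$, and let $c$ be a finite sum of straddles and of calls that are not out of the money. Then
\[
P(c)\le\Pm(c)\le17\,P(c).
\]
\end{corollary}

Example~\ref{ex:three} shows that $17$ cannot be replaced by a number below $3/2$. It also gives a sum of two out-of-the-money calls with $P(c)=0<\Pm(c)$.

When all spreads are taken against one benchmark asset, any number of periods can be handled.

\begin{proposition}\label{bench}
Let $d$ and $N$ be arbitrary, and let $c$ be a finite sum of straddles $|\alpha x_{t,i}-\alpha'x_{t,1}-K|$ with $i\ge2$. Then $\Pm(c)\le3P(c)$.
\end{proposition}

\begin{remark}
We do not determine the best constant in Theorem~\ref{main}, and we do not know whether Corollary~\ref{cor} has an analogue for general portfolios when $N\ge3$.
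\end{remark}

\subsection{Reduction to Pairs of Assets}

There is a second way to use the two-asset theorem of \cite{HLPS} for many assets: solve a two-asset problem for each spread and add the results. We first estimate the value of the two-asset problem.

\begin{theorem}\label{two}
Let $d=2$, let $N$ be arbitrary, and put $w_t=W_1(\mu_{t,1},\mu_{t,2})$. There is a single-factor model with
\begin{equation}\label{eq:two}
\E|X_{N,1}-X_{N,2}|\le w_1+2w_2+\dots+2w_N.
\end{equation}
None of the $N$ coefficients can be lowered, even if all models are allowed.
\end{theorem}

The case $N=2$, $\mu_{1,1}=\mu_{1,2}=\mu_{2,2}$ is the inequality of \cite{JM}. In the other direction, Jensen's inequality gives $\E|X_{N,1}-X_{N,2}|\ge\max_tw_t$ in every model.

Now let $N=2$ and $c=\sum_{i<j}\lambda_{ij}|y_i-y_j|$ with $\lambda_{ij}\ge0$. Let $S_{ij}$ be the minimum of $\E|Y_i-Y_j|$ in the problem with assets $i$ and $j$ alone, and put $\Pp(c)=\sum_{i<j}\lambda_{ij}S_{ij}$. Then $\Pp(c)\le P(c)\le\Pm(c)$.

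\begin{theorem}\label{pairs}
Let $N=2$ and consider payoffs $c$ of this form.
\begin{enumerate}
\item[i)] If all marginals are supported on a common set of $n\ge2$ points, then for every $d$,
\[
\Pm(c)\le\big(8\lceil\log_2n\rceil+9\big)\Pp(c).
\]
\item[ii)] For every $k\ge1$ there is such an instance with $n=d=2^k+1$ and $P(c)\ge\frac k{64}\Pp(c)>0$.
\end{enumerate}
\end{theorem}

By part ii), Theorem~\ref{main} cannot be proved by comparison with two-asset bounds. The single-factor value stays within a constant factor of the true value even when both are far above $\Pp$.

\subsection{Motivation and Heuristic}

Consider one asset in a two-period model. In each first-period state, the martingale condition balances the possible down-crossings of levels below the current price against the possible up-crossings of levels above it. We view this balance as a flow that runs upwards, from the lower levels through the state to the higher ones.

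Summed over the states, the net outflow at level $z$ is $F_\nu(z)-F_\mu(z)$, whatever the model. Following the flow from its sources to its sinks therefore erases the states, and with them the first-period coupling. What remains is exactly the datum that specifies a coupling of \cite{JM}, and all such couplings can be driven by one uniform variable in the first period. Two assets that are close under $\pi$ have close flows. The work is to show that they remain close after both steps, however long the paths of the flow are.

\section{Matchings, Networks and Proof of the Main Theorem}\label{sec:proof}

In this section $\mu\preceq_c\nu$ are laws on $\R$, with $a=F_\mu^{-1}$ and $b=F_\nu^{-1}$. Primes refer to a second pair $\mu'\preceq_c\nu'$, and $w_1=\|a-a'\|$, $w_2=\|b-b'\|$.

\subsection{Matchings}

\begin{definition}
A \emph{matching} for $(\mu,\nu)$ is a nonnegative $\Gamma\in L^1(I^2)$ that vanishes a.e.\ on $\{u\ge v\}$ and satisfies, almost everywhere,
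\[
\int\Gamma(u,v)\,dv=(a-b)^+(u),\qquad\int\Gamma(u,v)\,du=(a-b)^-(v).
\]
\end{definition}

We recall how a matching gives a martingale coupling \cite[Section 2.2]{JM}. Almost everywhere on $\{\Gamma>0\}$ we have $b(u)<a(u)\le a(v)<b(v)$. Put $\ell(u,v)=|b(v)-b(u)|$ and $\sigma=\Gamma/\ell$, with $\sigma=0$ where $\Gamma=0$. Put also $\bar\sigma(u,v)=\sigma(u,v)+\sigma(v,u)$.

On $\{\Gamma>0\}$, the length $\ell$ dominates both $(a-b)^+(u)$ and $(a-b)^-(v)$. Since the sets $\{a>b\}$ and $\{a<b\}$ are disjoint, it follows that $\int\bar\sigma(u,v)\,dv\le1$. Hence
\begin{equation}\label{kernel}
\kappa_u=\kappa^{b,\sigma}_u=\delta_{b(u)}+\int\bar\sigma(u,v)\big(\delta_{b(v)}-\delta_{b(u)}\big)\,dv
\end{equation}
is a probability measure for a.e.\ $u$. Its mean is $b(u)+(a-b)^+(u)-(a-b)^-(u)=a(u)$. By the symmetry of $\bar\sigma$, we have $\int\kappa_u\,du=\nu$.

Given a matching for each of $d$ assets, with kernels $\kappa^i$, take independent uniform variables $U_1,U_2$ and set
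\begin{equation}\label{model}
\tilde X_i=F_{\mu_i}^{-1}(U_1),\qquad\tilde Y_i=F^{-1}_{\kappa^i_{U_1}}(U_2).
\end{equation}
Then $\E[\tilde Y\mid U_1]=\tilde X$, so this is a single-factor model. Moreover,
\[
\E|\tilde Y_i-\tilde Y_j|=\int W_1(\kappa^i_u,\kappa^j_u)\,du.
\]

\begin{lemma}\label{lem:kernel}
If $\Gamma,\Gamma'$ are matchings for $(\mu,\nu)$ and $(\mu',\nu')$, then
\[
\int W_1(\kappa_u,\kappa_u')\,du\le3w_2+2\|\Gamma-\Gamma'\|.
\]
\end{lemma}

\begin{proof}
Let $\tau=\sigma\wedge\sigma'$. We pass from $\kappa^{b,\sigma}$ to $\kappa^{b',\sigma'}$ through $\kappa^{b,\tau}$ and $\kappa^{b',\tau}$. The two middle kernels are the images under $b$ and $b'$ of one Markov kernel on $I$ that preserves Lebesgue measure. Their integrated distance is thus at most $w_2$.

By \eqref{kernel}, the two outer steps together cost at most $2\iint[(\sigma-\tau)\ell+(\sigma'-\tau)\ell']$. Where $\sigma\ge\sigma'$, the integrand equals $\Gamma-\Gamma'+\tau(\ell'-\ell)$. By symmetry it is everywhere at most $|\Gamma-\Gamma'|+\tau|\ell-\ell'|$. Finally,
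\[
\iint\tau|\ell-\ell'|\le\int|b-b'|(u)\int\bar\tau(u,v)\,dv\,du\le w_2.\qedhere
\]
\end{proof}

\subsection{Networks}

\begin{definition}
Let $V$ be a $\sigma$-finite measure space. A \emph{network} on $V$ consists of nonnegative integrable functions $\fin$ on $I\times V$, $f$ on $V\times V$ and $\fout$ on $V\times I$, with two properties.
\begin{enumerate}
\item[i)] Flow is conserved: for a.e.\ $p\in V$,
\[
T(p):=\int_I\fin(u,p)\,du+\int_Vf(q,p)\,dq=\int_Vf(p,q)\,dq+\int_I\fout(p,v)\,dv.
\]
\item[ii)] There is a measurable \emph{height} $h:V\to\R$ with $h(p)<h(q)$ a.e.\ on $\{f(p,q)>0\}$.
\end{enumerate}
With the convention $1/T=0$ on $\{T=0\}$, its \emph{entry--exit density} is
\begin{equation}\label{Gamma}
\Gamma(u,v)=\sum_{k\ge1}\int_{V^k}\frac{\fin(u,p_1)f(p_1,p_2)\cdots f(p_{k-1},p_k)\fout(p_k,v)}{T(p_1)\cdots T(p_k)}\,dp_1\cdots dp_k.
\end{equation}
\end{definition}

\begin{proposition}\label{routing}
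\leavevmode
\begin{enumerate}
\item[i)] The marginals of $\Gamma$ are $\int\fin(u,p)\,dp$ and $\int\fout(p,v)\,dp$.
\item[ii)] For two networks on $V$, possibly with different heights,
\[
\|\Gamma-\Gamma'\|\le\tfrac32\|\fin-\fin'\|+2\|f-f'\|+\tfrac32\|\fout-\fout'\|.
\]
\end{enumerate}
\end{proposition}

Part i) is a form of the classical decomposition of an acyclic flow into paths \cite{FF}. The point of part ii) is that the lengths of the paths do not enter. Both parts are proved in the Appendix.

In our networks, entries and exits will be determined by
\[
B(u,z)=\one_{\{z<a(u)\}}-\one_{\{z<b(u)\}},\qquad(u,z)\in I\times\R.
\]
This function satisfies
\begin{equation}\label{B}
\int B^\pm(u,z)\,dz=(a-b)^\pm(u),\qquad\int B(u,z)\,du=F_\nu(z)-F_\mu(z).
\end{equation}
Since $|x^+-y^+|+|x^--y^-|=|x-y|$ for real $x,y$, we also have
\begin{equation}\label{dB}
\|B^+-B'^+\|+\|B^--B'^-\|=\|B-B'\|\le w_1+w_2.
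\end{equation}

Suppose that the entry--exit densities of two networks on $V$ are matchings for $(\mu,\nu)$ and $(\mu',\nu')$, and that $\|\fin-\fin'\|+\|\fout-\fout'\|\le w_1+w_2$. Then Lemma~\ref{lem:kernel} and Proposition~\ref{routing} give
\begin{equation}\label{key}
\int W_1(\kappa_u,\kappa'_u)\,du\le3w_1+6w_2+4\|f-f'\|.
\end{equation}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(X,Y)$ have law $\pi$. By an \emph{asset} we now mean a pair $(\xi,\eta)=(\alpha X_i+K,\alpha Y_i+K)$ with $\alpha>0$, and we regard $\xi$ as a function of $X$. Let $V$ be the disjoint union of the space of \emph{levels}, which is $\R$ with Lebesgue measure, and the space of \emph{states}, which is $\R^d$ with the measure $\mathrm{Law}(X)$. The space $V$ is the same for all assets.

\emph{Step 1: the network of an asset.} Let $\mu,\nu$ be the laws of $\xi,\eta$, and put
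\[
R(x,z)=\mathbb P(\eta>z\mid X=x)-\one_{\{z<\xi(x)\}}.
\]
Then $R\le0$ for $z<\xi(x)$ and $R\ge0$ for $z\ge\xi(x)$. Also $\|R\|=\E|\eta-\xi|<\infty$, and
\begin{equation}\label{R}
\int R(x,z)\,dz=\E[\eta\mid X=x]-\xi(x)=0,\qquad\E R(X,z)=F_\mu(z)-F_\nu(z).
\end{equation}
For levels $z$ and states $x$, define
\[
\fin(u,z)=B^+(u,z),\quad f(z,x)=R^-(x,z),\quad f(x,z)=R^+(x,z),\quad\fout(z,v)=B^-(v,z),
\]
and let all other values be zero.

Conservation at a state is the first identity in \eqref{R}. Conservation at a level reads $\int B(u,z)\,du+\E R(X,z)=0$, which follows from \eqref{B} and \eqref{R}. The function given by $h(z)=z$ and $h(x)=\xi(x)$ is a height, because $\{z=\xi(x)\}$ is a null set. So we have a network.

\emph{Step 2: its entry--exit density is a matching.} The marginals are correct by Proposition~\ref{routing} and \eqref{B}. A path that contributes to $\Gamma(u,v)$ starts at a level $z\ge b(u)$ and ends at a level $\hat z\ge z$ with $\hat z<b(v)$. Hence $b(u)<b(v)$, and so $u<v$.

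Each asset thus has a kernel \eqref{kernel}. Let $\tilde\pi$ be the model \eqref{model} built from the kernels of $(X_i,Y_i)$, $i\in[d]$.

\emph{Step 3: change of units.} Replace $(\xi,\eta)$ by $(\alpha\xi+K,\alpha\eta+K)$. The functions $B$ and $R$, and the restriction of $T$ to levels, are then composed with $z\mapsto(z-K)/\alpha$. The restriction of $T$ to states is multiplied by $\alpha$.

Each nonzero term of \eqref{Gamma} has one more level variable than state variables, so $\Gamma$ is multiplied by $\alpha$. The same is true of $\ell$. Thus $\sigma$ is unchanged, and $\kappa_u$ is replaced by its image under $y\mapsto\alpha y+K$.

Consequently, if $\kappa,\kappa'$ are the kernels of the assets $(\xi,\eta)=(\alpha X_i,\alpha Y_i)$ and $(\xi',\eta')=(\alpha'X_j+K,\alpha'Y_j+K)$, then
\[
\E_{\tilde\pi}|\alpha Y_i-\alpha'Y_j-K|=\int W_1(\kappa_u,\kappa_u')\,du.
\]

\emph{Step 4: the estimate.} Put $\varepsilon=\E_\pi|\eta-\eta'|$. Jensen's inequality gives $\E_\pi|\xi-\xi'|\le\varepsilon$, and hence $w_1,w_2\le\varepsilon$. Since $\int|\one_{\{z<\eta\}}-\one_{\{z<\eta'\}}|\,dz=|\eta-\eta'|$, and likewise for $\xi,\xi'$,
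\[
\|f-f'\|=\|R-R'\|\le\E_\pi|\eta-\eta'|+\E_\pi|\xi-\xi'|\le2\varepsilon.
\]
By \eqref{dB} we may apply \eqref{key}, which gives $\int W_1(\kappa_u,\kappa'_u)\,du\le(3+6+8)\varepsilon=17\varepsilon$.
\end{proof}

\subsection{Marginals on a Grid}

On a grid, a network can be built from the marginals alone, at the cost of a logarithm.

\begin{proof}[Proof of Theorem~\ref{pairs} i)]
Let $z_1<\dots<z_n$ be the grid. For one asset, put $D_k=\int_{-\infty}^{z_k}(F_\nu-F_\mu)$. By the convex order, $D\ge0$ and $D_1=D_n=0$.

Bisect $[n]$ repeatedly into intervals until only singletons remain. This gives a binary tree with $L=\lceil\log_2n\rceil$ generations below the root. For a node $E$ with parent $\hat E$, put $m_E=\min_ED-\min_{\hat E}D\ge0$. By telescoping, $D_k=\sum_{E\ni k}m_E$. In particular, $m_E=0$ if $E$ contains $1$ or $n$.

Take $V=[n-1]$ with counting measure and height $h(k)=k$. Define
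\[
\fin(u,k)=\int_{z_k}^{z_{k+1}}B^+(u,z)\,dz,\qquad\fout(k,v)=\int_{z_k}^{z_{k+1}}B^-(v,z)\,dz.
\]
Set $f(k-1,l)=m_E$ for each node $E=\{k,\dots,l\}$ with $m_E>0$, and $f=0$ otherwise. Then
\[
\sum_lf(k,l)-\sum_lf(l,k)=\sum_{\min E=k+1}m_E-\sum_{\max E=k}m_E=D_{k+1}-D_k,
\]
which by \eqref{B} is the conservation law. A path that contributes to $\Gamma(u,v)$ runs from some $k$ to some $l\ge k$, with $b(u)\le z_k\le z_l<b(v)$. Hence $\Gamma$ is a matching.

Now compare two assets. If $E_1,E_2$ are the children of $\hat E$, then $m_{E_1}$ and $m_{E_2}$ are the positive and negative parts of $\min_{E_1}D-\min_{E_2}D$. Therefore
\[
|m_{E_1}-m'_{E_1}|+|m_{E_2}-m'_{E_2}|\le\max_{\hat E}(D-D')-\min_{\hat E}(D-D').
\]
Summed over one generation, the right side is at most the total variation of the sequence $D-D'$, which is at most $w_1+w_2$. Thus $\|f-f'\|\le L(w_1+w_2)$.

By \eqref{dB} and \eqref{key}, applied to assets $i$ and $j$, the model \eqref{model} satisfies
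\[
\E|\tilde Y_i-\tilde Y_j|\le(8L+9)\max(w_1,w_2)\le(8L+9)S_{ij}.
\]
It remains to sum with the weights $\lambda_{ij}$.
\end{proof}

\section{Dual Problem and Proofs for Several Periods}\label{sec:dual}

\subsection{Dual Problem}

We work with finitely supported marginals and then pass to the limit, using the following standard fact. If the marginals of a sequence of models converge in $W_1$, then a subsequence converges in $W_1$ to a model with the limiting marginals. Prices of Lipschitz payoffs converge along it, and a limit of single-factor models is single-factor.

Let all marginals be supported on a finite set $Z$ with at least two points, and put $J=\operatorname{conv}Z$. For $\beta:Z^d\to\R$, the convex envelope $\beta^{**}$ is the piecewise affine function on $J^d$ given by
\[
\beta^{**}(x)=\min\Big\{\int\beta\,d\kappa\ \Big|\ \kappa\text{ is a law on }Z^d\text{ with mean }x\Big\}.
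\]

Let $c=\sum_tc_t(x_t)$. For a coupling $\gamma$ of the first-period marginals, let $P_\gamma(c)$ be the minimum in \eqref{vmot} over models with first-period law $\gamma$. Such models exist, since the assets may evolve conditionally independently. We introduce multipliers for the marginal constraints of this finite linear program and minimize over martingales by backward induction. This gives
\begin{equation}\label{dual}
P_\gamma(c)=\max_{u}\Big\{\int\beta_1\,d\gamma-\sum_{t\ge2}\sum_i\int u_{t,i}\,d\mu_{t,i}\Big\},
\end{equation}
where $u_{t,i}:Z\to\R$, $u_{1,i}=0$, $\beta_{N+1}=0$, and
\[
\beta_t(x)=c_t(x)+\sum_iu_{t,i}(x_i)+\beta_{t+1}^{**}(x).
\]
This is the recursion used in \cite{HLPS}. We need one of their results on envelopes, and one further property.

\begin{proposition}[{\cite[Proposition 3.3]{HLPS}}]\label{sub}
If $\beta:\R^2\to\R\cup\{+\infty\}$ is submodular, that is, $\beta(x\vee y)+\beta(x\wedge y)\le\beta(x)+\beta(y)$ for all $x,y$, then so is its convex biconjugate $\beta^{**}$.
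\end{proposition}

This applies to a submodular function on $Z^2$, extended by $+\infty$.

\begin{lemma}\label{lip}
Let $\beta:Z^d\to\R$ and $i\in[d]$. Suppose that for some function $v$, the difference $\beta(x)-v(x_i)$ is $L$-Lipschitz in $x_i$ whenever the other coordinates are fixed. Then there is a continuous convex $\varphi:J\to\R$ such that $\beta^{**}(x)-\varphi(x_i)$ is $L$-Lipschitz in $x_i$ on $J^d$, in the same sense.
\end{lemma}

\begin{proof}
Let $p,\hat p$ be subgradients of $\beta^{**}$ at interior points $x,\hat x$ with $x_i<\hat x_i$. The point $x$ is a convex combination of minimizers of $z\mapsto\beta(z)-p\cdot z$ on $Z^d$, so one such minimizer has $z_i\le x_i$. Likewise, there is a minimizer $\hat z$ for the slope $\hat p$ with $\hat z_i\ge\hat x_i$.

Compare $z$ and $\hat z$ with the two points obtained by exchanging their $i$th coordinates, and add the two inequalities. The terms in $v$ cancel, leaving $(p_i-\hat p_i)(\hat z_i-z_i)\le2L(\hat z_i-z_i)$. Hence $p_i\le\hat p_i+2L$.

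For $r$ in the interior of $J$, let $m(r)$ be the supremum of $p_i$ over all subgradients $p$ at interior points $x$ with $x_i\le r$. The function $m$ is bounded and nondecreasing. By the previous paragraph, every subgradient $p$ at an interior point $x$ satisfies
\[
m(x_i-)-2L\le p_i\le m(x_i).
\]
A primitive $\varphi$ of $m-L$ therefore has the required property in the interior of $J^d$, and by continuity on all of $J^d$.
\end{proof}

\subsection{Spreads Against a Benchmark}

\begin{proof}[Proof of Proposition~\ref{bench}]
First let $\pi$ be a finitely supported model with first-period law $\gamma$. For $i\ge2$, let $L_i$ be the sum of the coefficients $\alpha$ over the straddles in $c$ that involve asset $i$.

By Lemma~\ref{lip} and backward induction, for every $u$ in \eqref{dual} there are functions $\varphi_i$ such that $\beta_1(x)-\sum_{i\ge2}\varphi_i(x_i)$ is $L_i$-Lipschitz in $x_i$ for each $i\ge2$. On an extension of the probability space, choose $\tilde X\sim\chi$ whose first coordinate $\tilde X_1$ equals $X_{1,1}$. Since $\gamma$ and $\chi$ have the same marginals, the $\varphi_i$ cancel, and \eqref{dual} gives
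\[
P_\chi(c)\le P_\gamma(c)+\sum_{i\ge2}L_i\,\E|\tilde X_i-X_{1,i}|.
\]
For each straddle in $c$,
\begin{align*}
\alpha\E|\tilde X_i-X_{1,i}|&\le\E|\alpha\tilde X_i-\alpha'\tilde X_1-K|+\E|\alpha X_{1,i}-\alpha'X_{1,1}-K|\\
&\le2\,\E|\alpha X_{t,i}-\alpha'X_{t,1}-K|,
\end{align*}
by the optimality of $\chi$ in the first period and Jensen's inequality. Summing over the straddles, we get $\Pm(c)=P_\chi(c)\le3\E_\pi[c]$.

An arbitrary model is the $L^1$ limit of the finitely supported martingales $\E[X_N\mid\mathcal F^n_t]$, where $(\mathcal F_t^n)_t$ are finite filtrations increasing to the natural one. The general case follows by passing to the limit.
\end{proof}

\subsection{Two Assets}

\begin{lemma}\label{step}
Let $\mu_i\preceq_c\nu_i$, $i=1,2$, be finitely supported, and let $\gamma$ be any coupling of $\mu_1$ and $\mu_2$. There is a two-period model with $X\sim\gamma$ and
\[
\E|Y_1-Y_2|\le\E|X_1-X_2|+2W_1(\nu_1,\nu_2).
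\]
\end{lemma}

\begin{proof}
Fix $u_1,u_2:Z\to\R$. Put $\beta(x,y)=|x-y|+u_1(x)+u_2(y)$ on $Z^2$, and let $\Phi=\beta^{**}$. We claim that there are convex functions $\hat\varphi,\hat\psi$ on $J$ with
\begin{equation}\label{sandwich}
|\Phi(x,y)-\hat\varphi(x)-\hat\psi(y)|\le|x-y|\qquad\text{on }J^2.
\end{equation}

\emph{Construction.} Let $g(x)=\Phi(x,x)$, a convex function. Take $\varphi$ from Lemma~\ref{lip} with $i=1$ and $L=1$, and put $\psi=g-\varphi$. Comparing the points $(x,y)$ and $(y,y)$ gives
\begin{equation}\label{first}
\Phi(x,y)\le\varphi(x)+\psi(y)+|x-y|.
\end{equation}
Let $\hat\psi$ be the convex envelope of $\psi$ on $J$, and put $\hat\varphi=g-\hat\psi\ge\varphi$. The closed set $C=\{\hat\psi=\psi\}$ contains the endpoints of $J$, and $\hat\psi$ is affine on each component of $J\setminus C$.

On these components, $\hat\varphi$ is convex. At a point of $C$ interior to $J$, a supporting line of $\varphi$ also supports $\hat\varphi$. So the continuous function $\hat\varphi$ has a local supporting line at every interior point, and is therefore convex.

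\emph{Upper bound in \eqref{sandwich}.} Fix $x$ and consider the continuous function
\[
y\mapsto\Phi(x,y)-\hat\varphi(x)-\hat\psi(y)-|x-y|.
\]
It vanishes at $x$, is nonpositive on $C$ by \eqref{first}, and is convex on each component of $J\setminus(C\cup\{x\})$. Hence it is nonpositive on $J$.

\emph{Lower bound in \eqref{sandwich}.} By Proposition~\ref{sub} and the upper bound at $(y,x)$,
\[
\Phi(x,y)\ge g(x)+g(y)-\Phi(y,x)\ge\hat\varphi(x)+\hat\psi(y)-|x-y|.
\]
This proves the claim.

Since $\beta\ge\Phi$, the lower bound gives $u_1(x)+u_2(y)\ge\hat\varphi(x)+\hat\psi(y)-2|x-y|$ on $Z^2$. We integrate this against the monotone coupling of $\nu_1,\nu_2$, and then use the convex order and the upper bound:
\begin{align*}
\int u_1\,d\nu_1+\int u_2\,d\nu_2&\ge\int\hat\varphi\,d\mu_1+\int\hat\psi\,d\mu_2-2W_1(\nu_1,\nu_2)\\
&\ge\int\Phi\,d\gamma-\int|x-y|\,d\gamma-2W_1(\nu_1,\nu_2).
\end{align*}
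As $u_1,u_2$ were arbitrary, the lemma follows from \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
For finitely supported marginals, start from $\chi$ and apply Lemma~\ref{step} at each step, with $\gamma=\mathrm{Law}(X_t)$. The resulting Markov martingale satisfies \eqref{eq:two}.

In general, replace each quantile function by its averages over the intervals $(\frac{k-1}n,\frac kn)$, as in \cite{Baker}. This preserves the convex order, because $\mu\preceq_c\nu$ means that $\int_0^uF_\mu^{-1}\ge\int_0^uF_\nu^{-1}$ for all $u$, with equality at $u=1$. The new marginals converge in $W_1$ as $n\to\infty$, so we may pass to the limit. The coefficients are shown to be optimal in Example~\ref{ex:sharp}.
\end{proof}

\section{Counterexamples and Sharpness}\label{sec:ex}

We use repeatedly that an asset with the same law in two consecutive periods does not move between them.

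\subsection{The Loss of Single-Factor Models}

\begin{example}\label{ex:three}
Let $N=2$, $d=3$, and
\[
\mu_1=\nu_1=\tfrac12(\delta_0+\delta_1),\quad\mu_2=\nu_2=\tfrac12(\delta_{-1}+\delta_0),\quad\mu_3=\delta_0,\quad\nu_3=\tfrac14\delta_{-1}+\tfrac12\delta_0+\tfrac14\delta_1.
\]
Consider the payoffs
\[
c_0=(y_3-y_1)^++(y_2-y_3)^+,\qquad c=|y_3-y_1|+|y_3-y_2|=y_1-y_2+2c_0.
\]
Both calls in $c_0$ are out of the money.

Let $X$ be $(0,0,0)$ or $(1,-1,0)$ with equal probability. Let $Y_3=0$ in the first state, and let $Y_3=\pm1$ with equal probability in the second. In this model $c_0=0$ almost surely.

In a single-factor model, $X$ is $(1,0,0)$ or $(0,-1,0)$. Given $X$, the events $Y_3=1$ and $Y_3=-1$ have the same probability $p(X)$, and $\E p(X)=1/4$. The payoff $c_0$ equals $\one_{\{Y_3=-1\}}$ in the first state and $\one_{\{Y_3=1\}}$ in the second. Hence
\[
P(c_0)=0,\qquad\Pm(c_0)=\tfrac14,\qquad P(c)=1,\qquad\Pm(c)=\tfrac32.
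\]
\end{example}

\subsection{The Coefficients for Two Assets}

\begin{example}\label{ex:sharp}
Fix $t\in[N]$ and $0<\varepsilon\le1$. Let $\rho$ and $\rho_\varepsilon$ be uniform on $\{\pm1\}$ and $\{\pm(1+\varepsilon)\}$, respectively. Give asset 1 the law $\rho$ before period $t$ and $\rho_\varepsilon$ from period $t$ on. Give asset 2 the law $\rho$ up to and including period $t$, and $\rho_\varepsilon$ afterwards. Then $w_t=\varepsilon$ and all other $w_s$ vanish.

For $t=1$, every model has $\E|X_{N,1}-X_{N,2}|\ge w_1$, so the first coefficient is optimal.

For $t\ge2$, we have $X_{t,2}=X_{t-1,2}$, and the conditional law of $X_{t,1}$ given the past is determined by its mean. If $X_{t-1,1}=X_{t-1,2}$, the conditional expectation of $|X_{t,1}-X_{t,2}|$ is $\varepsilon(2+\varepsilon)/(1+\varepsilon)$. Otherwise it is at least $2$. Thus every model satisfies
\[
\E|X_{N,1}-X_{N,2}|\ge\frac{2+\varepsilon}{1+\varepsilon}\,w_t,
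\]
and the factor tends to $2$ as $\varepsilon\to0$.
\end{example}

\subsection{The Loss of Pairwise Bounds}

The last example is built on the discrepancy function of the two-dimensional Hammersley point set, a classical object \cite{HZ}. This function has a large integral although it vanishes on a sparse grid. Functions of this kind are used for lower bounds in numerical integration \cite{DU}. We verify the properties that we need.

\begin{proof}[Proof of Theorem~\ref{pairs} ii)]
Let $M=2^k$, and let $r$ be the involution of $\{0,\dots,M-1\}$ that reverses the $k$ binary digits. Let $\zeta$ be uniform on this set. For integers $0\le i,z\le M$, put
\[
H(i,z)=\#\{0\le j<i\mid r(j)<z\}-\frac{iz}M=M\operatorname{Cov}\big(\one_{\{\zeta<i\}},\one_{\{r(\zeta)<z\}}\big).
\]
This function has three properties.
\begin{enumerate}
\item[(a)] $H\ge0$. Both indicators are nonincreasing functions of the independent digits of $\zeta$, and such functions are nonnegatively correlated by Harris's inequality \cite{Harris}.
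\item[(b)] $H(i,z)=0$ if $2^l\mid i$ and $2^{k-l}\mid z$ for some $0\le l\le k$. In that case the indicators depend on disjoint sets of digits.
\item[(c)] $\sum_{i,z}H(i,z)=M\operatorname{Cov}(\zeta,r(\zeta))=M\cdot k2^{k-1}/4=kM^2/8$.
\end{enumerate}

\emph{The instance.} Index the assets by $i=0,\dots,M$, and let $c=\sum_{i<M}|y_{i+1}-y_i|$. Every $\mu_i$ is uniform on $\{0,\dots,M\}$. With $H(i,-1)=H(i,M+1)=0$, define
\[
\nu_i(\{z\})=\frac{1+H(i,z+1)-2H(i,z)+H(i,z-1)}{M+1},\qquad z=0,\dots,M.
\]
For $0\le z<M$ we have $H(i,z+1)-H(i,z)=\one_{\{r(z)<i\}}-i/M$. The second differences therefore lie in $[-1,1]$. They sum to zero, so $\nu_i$ is a probability measure.

The function $D_i(z)=\int_{-\infty}^z(F_{\nu_i}-F_{\mu_i})$ is the linear interpolation of $H(i,\cdot)/(M+1)$ on $[0,M]$ and vanishes elsewhere. By (a), $\mu_i\preceq_c\nu_i$. Moreover,
\[
W_1(\nu_i,\nu_{i+1})=\frac1{M+1}\sum_{z=0}^{M-1}\Big|\one_{\{r(z)=i\}}-\frac1M\Big|=\frac{2(1-1/M)}{M+1}.
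\]
Theorem~\ref{two} now gives
\begin{equation}\label{pairsmall}
0<\Pp(c)\le\frac{4M}{M+1}.
\end{equation}

\emph{The lower bound.} Take any model and put $\Delta_i=Y_i-X_i$. By the martingale property and (c),
\begin{equation}\label{var}
\sum_i\E\Delta_i^2=2\sum_i\int D_i(z)\,dz=\frac{kM^2}{4(M+1)}.
\end{equation}
Note that $\Delta_0=\Delta_M=0$, since $H(0,\cdot)=H(M,\cdot)=0$.

If $D_i(z)=0$, then $\E|Y_i-z|=\E|X_i-z|$. Asset $i$ can then neither cross $z$ nor leave it. By (b), almost surely,
\begin{equation}\label{small}
|\Delta_i|\le M/2^l\qquad\text{whenever }2^l\mid i,\quad0\le l\le k.
\end{equation}

For $0<\theta<M$, let $A_\theta=\{i:|\Delta_i|>\theta\}$, and let $n(\theta)$ be its number of maximal runs of consecutive integers. We claim that every run has fewer than $2M/\theta$ elements. This is clear for $\theta<1$. For $\theta\ge1$, choose $l$ with $M/2^l\le\theta<2M/2^l$. By \eqref{small}, $A_\theta$ contains no multiple of $2^l$, and $2^l<2M/\theta$, which proves the claim.

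Since $0,M\notin A_\theta$, we have $2\int_0^Mn(\theta)\,d\theta=\sum_{i<M}\big||\Delta_{i+1}|-|\Delta_i|\big|$. Hence, pathwise,
\[
\sum_i\Delta_i^2=\int_0^M2\theta\,\#A_\theta\,d\theta\le4M\int_0^Mn(\theta)\,d\theta\le2M\sum_{i<M}|\Delta_{i+1}-\Delta_i|.
\]
By Jensen's inequality, $\E|\Delta_{i+1}-\Delta_i|\le2\E|Y_{i+1}-Y_i|$. Together with \eqref{var}, this gives
\[
P(c)\ge\frac{kM}{16(M+1)}.
\]
Comparing with \eqref{pairsmall} yields $P(c)\ge\frac k{64}\Pp(c)$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{routing}}

\begin{proof}
Think of particles that enter at $p$ with label $u$ according to the density $\fin(u,p)$. A particle at $p$ moves to $q$ with density $f(p,q)/T(p)$, or exits with label $v$ with density $\fout(p,v)/T(p)$. Then $\Gamma$ is the joint density of the entry and exit labels.

\emph{Part i).} Put $e(p)=\int\fin(u,p)\,du$ and $(Ag)(q)=\int g(p)f(p,q)/T(p)\,dp$. Conservation gives $T=e+AT$, and so $T=\sum_{k<n}A^ke+A^nT$. Thus $A^nT$ decreases to an integrable function $\rho\ge0$ with $A\rho=\rho$.

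The density $\rho(p)f(p,q)/T(p)$ on $V^2$ has second marginal $\rho$ and first marginal at most $\rho$. Both marginals therefore equal $\rho$, and $\arctan h(q)-\arctan h(p)$ has integral zero against this density. This function is positive almost everywhere on $\{f>0\}$, so the density vanishes and $\rho=0$.

We conclude that the occupation density $\sum_{k\ge0}A^ke$ of the particles equals $T$. Hence the second marginal of $\Gamma$ is $\int\fout(p,v)\,dp$. The first marginal is at most $\int\fin(u,p)\,dp$. Equality holds because conservation gives $\|\fin\|=\|\fout\|=\|\Gamma\|$.

\emph{Part ii).} Consider a third particle system with entry density $\fin\wedge\fin'$, transition density $(f/T)\wedge(f'/T')$ and exit density $(\fout/T)\wedge(\fout'/T')$. With the remaining probability $\omega(p)$, a particle at $p$ is killed.

Comparing the series term by term, we see that its entry--exit density $\Gamma_0$ is at most $\Gamma\wedge\Gamma'$, and that its occupation density is at most $T\wedge T'$. The latter is integrable, so almost every particle exits or is killed after finitely many steps.

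If $0<T(p)\le T'(p)$, then, with all functions evaluated at the starting point $p$,
\begin{align*}
T\omega&=\int\Big(\frac T{T'}f'-f\Big)^+dq+\int\Big(\frac T{T'}\fout'-\fout\Big)^+dv\\
&\le\int|f-f'|\,dq+\int|\fout-\fout'|\,dv.
\end{align*}
The same bound holds for $T'\omega$ if $0<T'(p)\le T(p)$. The total killed mass is thus at most $\|f-f'\|+\|\fout-\fout'\|$, and so
\[
\|\Gamma_0\|\ge\|\fin\wedge\fin'\|-\|f-f'\|-\|\fout-\fout'\|.
\]
By part i),
\[
\|\Gamma-\Gamma'\|\le\|\fin\|+\|\fin'\|-2\|\Gamma_0\|\le\|\fin-\fin'\|+2\|f-f'\|+2\|\fout-\fout'\|.
\]

Reversing a network, with height $-h$, exchanges $\fin$ and $\fout$ and transposes \eqref{Gamma}. The last inequality therefore also holds with the roles of $\fin$ and $\fout$ exchanged. Averaging the two inequalities proves part ii).
\end{proof}

\end{document}
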